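# The critical time step for the implicit finite element solution of the planar Cahn–Hilliard variational inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the implicit Euler scheme for the Cahn–Hilliard variational inequality on the periodic unit square, using lumped linear finite elements on a uniform mesh and a global minimizer in each step. The mesh size $h$ and the interface parameter $\varepsilon$ satisfy $\varepsilon^s\le h\le\varepsilon$ with $1<s<3/2$. We show that the sharp interface limit is governed by a *lower* threshold for the time step,
$$\tau_*\asymp h^{5/2}\varepsilon^{-3/2}\log(e\varepsilon/h).$$
If $h/\varepsilon\to0$, $\tau\to0$ and $\tau/\tau_*\to\infty$, then solutions with well-prepared data converge to the Mullins–Sekerka flow for as long as that flow is smooth. If $\tau\le c\tau_*$, $\varepsilon$ is small and $h/\varepsilon$ satisfies an explicit non-resonance condition, then the scheme has spurious steady states and this convergence fails. All time steps allowed by the usual convexity condition lie below the threshold for small $\varepsilon$.

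## 1. Introduction

The Cahn–Hilliard equation [11] describes the separation of a binary mixture by an order parameter $u\in[-1,1]$. For deep quenches one uses the double obstacle potential [4]. It leads to a variational inequality whose interfaces have width about $\pi\varepsilon$. As $\varepsilon\to0$, these interfaces should move by the Mullins–Sekerka law, and simulations are often judged by how well they reproduce this motion.

This is why Bosch, Stoll and Benner [5] prefer an implicit time discretization to a semi-implicit one. Their method follows two rules. The step satisfies $\tau<4\varepsilon^3$, which makes each step a convex problem. The mesh has a fixed number of vertices across the interface, namely $h\approx\pi\varepsilon/9$. The convergence theory known to us requires $h$ to be smaller than a higher power of $\varepsilon$, so it does not apply to such meshes.

We determine which time steps give the correct motion on coarse meshes. We work in two dimensions with periodic boundary conditions and a uniform grid. For a fixed $s\in(1,3/2)$ we assume
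$$\varepsilon^s\le h\le\varepsilon, \tag{A}$$
and we set
$$\eta=h/\varepsilon,\qquad \kappa=\eta^{3/2},\qquad \tau_*=h\kappa\log(e/\kappa).$$

- If $\eta\to0$, $\tau\to0$ and $\tau/\tau_*\to\infty$, then minimizing solutions with well-prepared data converge to the smooth Mullins–Sekerka flow (Theorem 8). No rate is required of $\eta$. With $\tau=h$, the number of vertices needed across the interface therefore depends on the flow and the tolerance, but not on $\varepsilon$.
- If $\tau\le c_*\tau_*$, $\varepsilon$ is small and $\eta$ is non-resonant, then there is an exact steady state in which a small inclusion coexists with flat interfaces (Theorem 10). Under the Mullins–Sekerka law these would exchange mass. The result covers the combination $h=\pi\varepsilon/9$, $\tau<4\varepsilon^3$.

The following heuristic, in the spirit of Cahn's theory of lateral growth [10], explains the threshold. A flat interface must cross an energy barrier of order $\kappa^2$ per unit length to advance by one row. It can instead advance by a terrace of height $h$ and length $\ell$. The ends of the terrace cost about $h\kappa$, and the gain is about $h\ell$. Transporting the mass in one step costs about $h^2\ell^2\log(1/\ell)/\tau$. A profitable terrace exists when $\tau$ exceeds a multiple of $\tau_*$.

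Sections 2 and 3 introduce the model and the scheme. Section 4 describes minimizers locally, and Section 5 uses terraces to derive the Gibbs–Thomson law. The two theorems are proved in Sections 6 and 7. Section 8 compares them with earlier work, and Section 9 concludes.

## 2. Cahn–Hilliard model

Let $\Omega=\mathbb R^2/\mathbb Z^2$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm, and $\|\cdot\|_p$ for the $L^p$ norm. The model is the $H^{-1}$ gradient flow of
$$\int_\Omega \frac\varepsilon2|\nabla u|^2+\frac1{2\varepsilon}(1-u^2),\qquad |u|\le1 .$$
The parameter $\gamma$ of [5] has been scaled to one. The surface tension is $\sigma=\pi/2$.

A *smooth Mullins–Sekerka flow* is a smooth family $\Gamma(t)$, $0\le t\le T$, of finitely many disjoint embedded closed curves separating two nonempty phases $\chi=\pm1$, such that
$$\partial_t\chi=\Delta\bar w\ \text{ in }\Omega,\qquad 2\bar w=\sigma H\ \text{ on }\Gamma .$$
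The normal $\nu$ points into the plus phase, and the curvature $H$ is positive for a disc of that phase. The potential $\bar w$ is Lipschitz in space and time. If $B$ is a smooth extension of the velocity of $\Gamma$, then
$$(\nabla\bar w,\nabla g)=-\int\chi\operatorname{div}(gB)\quad\forall g\in H^1(\Omega),\qquad \sigma\frac{d}{dt}|\Gamma|=-\|\nabla\bar w\|^2. \tag{1}$$

## 3. Finite-element approximation

Let $1/h\in\mathbb N$ and cut all grid squares along the same diagonal. We use linear elements with lumped mass. The same scheme results from the bilinear elements of [5] if the trapezoidal rule is applied to all terms.

Let $D=(D_1,D_2)$ denote forward difference quotients and $\Delta_h$ the five-point Laplacian. Grid functions are read as piecewise constant in $L^p$ norms, and as piecewise linear when gradients or traces are taken. Thus $\|\nabla g\|=\|Dg\|$. Let $\mathcal K$ be the set of grid functions with $|u|\le1$, and put
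$$E(u)=\frac\varepsilon2\|Du\|^2+\frac1{2\varepsilon}(1-u^2,1),\qquad \|f\|_{-h}=\sup_{\|Dg\|\le1}(f,g),\qquad \|f\|_*=\sup_{\|g\|_{H^1}\le1}(f,g).$$
The suprema are over grid functions. We write $E(u;A)$ for the energy in a set $A$.

In each step, $u^n$ is any global solution of
$$\min\Big\{E(u)+\frac1{2\tau}\|u-u^{n-1}\|_{-h}^2:\ u\in\mathcal K,\ (u-u^{n-1},1)=0\Big\}. \tag{P}$$
A minimizer $u$ has a chemical potential $w$ with
$$u-u^{n-1}=\tau\Delta_hw,\qquad -\varepsilon^2\Delta_hu-u+\mu=\varepsilon w,\qquad \mu\in\partial I_{[-1,1]}(u). \tag{2}$$
This is the implicit Euler scheme. We call $(u,w)$ a *$\tau$-pair*. Expanding the square in (P) gives, for all $v\in\mathcal K$ with the mass of $u$,
$$E(u)\le E(v)-(w,v-u)+\frac1{2\tau}\|v-u\|_{-h}^2. \tag{3}$$

From now on (A) holds and $\varepsilon\to0$. The width of a terrace end is $b=h\lceil1/\kappa\rceil$. We will use
$$b\asymp\varepsilon\eta^{-1/2},\qquad \eta^3b\asymp h\kappa,\qquad b/\kappa\asymp b^2/h\lesssim\varepsilon^{3-2s},\qquad \eta\ge\varepsilon^{1/2}. \tag{4}$$
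We also use the standard planar estimates
$$\|g\|_\infty\lesssim\sqrt{\log(1/h)}\,\|g\|_{H^1},\qquad \ell^{-2}\int_Q|g|\lesssim\sqrt{\log(1/\ell)}\,\|g\|_{H^1}, \tag{5}$$
for grid functions $g$ and squares $Q$ of side $\ell\le1/2$.

By the Modica–Mortola theorem [18, 4], sequences of bounded energy are precompact in $L^1$, with limits in $BV(\Omega;\{\pm1\})$. If $\eta\to0$, then $E$ Γ-converges, also locally, to $\sigma$ times the perimeter. Both facts carry over to the grid. Indeed, lumping changes the local energy by a relative amount $O(\eta^2)$, and the usual sine profiles can be sampled at the nodes.

Let $I(u)$ consist of the nodes with $|u|<1$ and their neighbours.

**Lemma 1.** *Let $u\in\mathcal K$ satisfy $-\varepsilon^2\Delta_hu-u+\mu=f$, where $\mu\in\partial I_{[-1,1]}(u)$ and $|f|\le1/4$.*

*(i) We have $\varepsilon^2|\Delta_hu|\le5/4$ and $\varepsilon|Du|\le C$. At a node outside $I(u)$, $u$ agrees with its four neighbours.*

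*(ii) Within distance $C\varepsilon$ of every node of $I(u)$ there is a node with $|u|\le7/8$. For every set $A$, the set $I(u)\cap A$ is covered by at most $CE(u;A')/\varepsilon$ discs of radius $C\varepsilon$, where $A'$ is the $C\varepsilon$-neighbourhood of $A$.*

*Proof.* (i) At a contact node, $-\Delta_hu$ and $\mu$ have the same sign. This gives the first bound. The second is the interior estimate $|Du|\lesssim\rho^{-1}\|u\|_\infty+\rho\|\Delta_hu\|_\infty$ of [8] with $\rho=\varepsilon$. Adjacent values above $7/8$ and below $-7/8$ would give $h^2|\Delta_hu|>11/8$, so they do not occur. This proves the last claim.

(ii) Otherwise, up to sign, $u>7/8$ in a disc of radius $10\varepsilon$ about a node $x'$ with $u(x')<1$. Then $1-u-|x-x'|^2/(20\varepsilon^2)$ has a positive interior maximum. Its discrete Laplacian there is at least $(5/8-1/5)\varepsilon^{-2}>0$, a contradiction. By (i), a node with $|u|\le7/8$ has energy at least $c\varepsilon$ within distance $\varepsilon$. A maximal $C\varepsilon$-separated subset of $I(u)\cap A$ gives the covering. ∎

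## 4. Local structure of minimizers

In this section and the next we consider a sequence of $\tau$-pairs, with the index suppressed, such that
$$\eta\to0,\qquad \tau/\tau_*\to\infty,\qquad E(u)+\|Dw\|\le C,\qquad u\to\chi_*\ \text{in }L^1, \tag{6}$$
where $\chi_*$ is not constant. We put $w_0=w-(w,1)$. The first lemma removes the mass constraint from (3).

**Lemma 2.** *We have $\|w\|_\infty\lesssim\eta/\varepsilon$. If $v\in\mathcal K$, $\|v-u\|_1=o(1)$ and $(v-u,1)=o(h)$, then*
$$E(u)\le E(v)-(w_0,v-u)+C\frac\eta\varepsilon|(v-u,1)|+\frac C\tau\|v-u\|_*^2. \tag{7}$$

*Proof.* Since $(w_0,v-u)=o(1)$, we may assume $E(v)\le E(u)+1$. Choose $j$ and a smooth $0\le\zeta\le1$ with $a=\int\chi_*\partial_j\zeta\ne0$. For $0\le t\le1$, let
$$v_t^\pm=(1-t\zeta)v+t\zeta\,v(\cdot\pm he_j)\in\mathcal K .$$
Summation by parts gives
$$(v_t^\pm-v,1)=\mp th(a+o(1)),\qquad \|v_t^\pm-v\|_*\lesssim th.$$
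By convexity, the gradient energy increases by at most $Cth$. The potential energy increases by at most $Cth+Cth^2\|Dv\|^2/\varepsilon$. Hence
$$E(v_t^\pm)-E(v)\lesssim t(h+\eta^2)\lesssim th\,\eta/\varepsilon.$$
Choose the sign and $t$ to restore the mass of $u$. Then (3) gives (7).

For $v=u$, the variational inequality in (2) gives $(w,u_t^\pm-u)\le E'(u)(u_t^\pm-u)$. Letting $t\to0$ with both signs, we find $|(w,1)|\lesssim\eta/\varepsilon$. The part $w_0$ is bounded by (4) and (5). ∎

**Lemma 3.** *Choose any nodes $x\in I(u)$, and magnify by $1/b$ about $x$. Along a subsequence there is a line $L$ through the origin, with unit normal $\nu$, such that locally:*

- *$u\to\operatorname{sign}(\,\cdot\,\nu)$ in $L^1$, and $I(u)\to L$ in the Hausdorff sense;*
- *$b^{-1}E(u;\cdot)\rightharpoonup\sigma\mathcal H^1|_L$;*
- *$b^{-1}\varepsilon\nabla u\otimes\nabla u\,dx\rightharpoonup\sigma\,\nu\otimes\nu\,\mathcal H^1|_L$.*

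*Proof.* Fix $R$, and let $v\in\mathcal K$ equal $u$ outside $B_{Rb}(x)$. By (4), we have $b^2=o(h)$, $b\eta/\varepsilon\to0$ and $b^3\log(1/h)/\tau\to0$. Thus (5) and (7) give
$$E(u)\le E(v)+o(1/b)\|v-u\|_1. \tag{8}$$
Let $\phi$ be the sampled profile of a disc, and use $E(u\wedge\phi)+E(u\vee\phi)\le E(u)+E(\phi)$. Then (8) with $v=u\vee\phi$ yields $E(u;B_{Rb})\le C_Rb$.

We claim that $E(u;B_{2\rho b}(x))\ge c\rho b$ eventually, for every fixed $\rho>0$. Otherwise Lemma 1(ii) provides a square contour around $x$, of half side at most $\rho b$, that misses $I(u)$. Say $u=1$ on it. Let $v$ equal $1$ inside and $u$ outside, and let $m>0$ be the energy removed. On each column inside the contour, either $u\ge0$, in which case $1-u\le1-u^2$, or the one-dimensional energy is at least $c$. Hence $\|v-u\|_1\lesssim bm$, and (8) gives the contradiction $m\le o(1)m$.

After magnification the interface parameter is $\varepsilon'=\varepsilon/b\to0$, so a subsequence converges in $L^1_{\rm loc}$. Take a recovery sequence $v$ for any compactly supported modification of the limit. By averaging, there is an annulus of width $\varepsilon'$ around that support in which both energies are $O(\varepsilon')$ and $\int|u-v|=o(\varepsilon')$. Interpolating between $u$ and $v$ there costs $o(1)$.

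It follows from (8) that the limit locally minimizes the perimeter and that the energy measures converge. The lower energy bound shows that the limit is not constant, so it is a half-plane. The same bound gives the Hausdorff convergence.

Finally, let $\Psi'(u)=\sqrt{1-u^2}$. The energy density of the interpolant is
$$\nu\cdot\nabla\Psi(u)+\frac1{2\varepsilon}|\varepsilon\nabla u-\Psi'(u)\nu|^2 .$$
After scaling, the first term already converges to $\sigma\mathcal H^1|_L$. The second therefore tends to zero, which gives the last assertion. ∎

Since the nodes $x$ were arbitrary, these approximations are uniform over $I(u)$. The last bound in the next lemma is a discrete form of Caffarelli's estimate for the measure of a free boundary [9].

**Lemma 4.** *In every disc of radius $Rb$, with constants depending on $R$,*
$$|I(u)|\lesssim\varepsilon b,\qquad \|Du\|^2\lesssim b/\varepsilon,\qquad \|D^2u\|^2\lesssim b/\varepsilon^3,\qquad |\{0<1-|u|\le19\eta^2\}|\lesssim hb .$$

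*Proof.* The first two bounds follow from Lemmas 1 and 3. Summation by parts with a cutoff bounds $\|D^2u\|^2$ by $C(\|\Delta_hu\|^2+b^{-2}\|Du\|^2)$ on a larger disc. This gives the third bound, and hence also $\|D^2u\|_1\lesssim b/\varepsilon$.

Let $\beta$ denote truncation at $\pm t$, where $t=80\eta^2/h$, and let $\zeta$ be a cutoff at scale $b$. Apply $D_j$ to the second equation of (2) and test with $\zeta\beta(D_ju)$. Monotonicity gives $D_j\mu\,\beta(D_ju)\ge0$. Therefore
$$\varepsilon^2\int\zeta|D\beta(D_ju)|^2\lesssim t\int_{I(u)}\zeta(|Du|+\varepsilon|Dw|)+t\varepsilon^2\int|D\zeta||D^2u|\lesssim tb .$$
At a node with $0<1-|u|\le19\eta^2$, Lemma 1(i) shows that the four adjacent difference quotients are at most $t$ in modulus. Moreover $\varepsilon^2|\Delta_hu|\ge1/2$ there. These nodes thus have area at most $C\varepsilon^2tb\lesssim hb$. ∎

## 5. Terraces and the Gibbs–Thomson law

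Mollify $u$ with a smooth radial kernel at scale $b$, and let $\Sigma_h$ be the zero set of the result. By Lemma 3, $\Sigma_h$ is a finite union of smooth embedded closed curves. At scale $b$ it is uniformly $C^1$-close to a line, and it lies within $o(b)$ of $I(u)$.

The $2b$-neighbourhood of $I(u)$ has area $O(b)$. The mollifications at scale $b$ of $E(u;\cdot)$ and $\sigma\mathcal H^1|_{\Sigma_h}$ differ there by $o(1/b)$. Hence
$$E(u)=\sigma|\Sigma_h|+o(1). \tag{9}$$

Let $r$ be the least length of a piece of $\Sigma_h$ on which the tangent angle oscillates by $1/10$. If there is no such piece of length at most $1/10$, put $r=1/10$. Then $r/b\to\infty$.

By an *arc* we mean a piece of length $4r$. After a rotation by a multiple of $\pi/2$, an arc is a graph $x_2=f(x_1)$ with the plus phase below it. Its angle $\varphi=\arctan f'$ satisfies $|\varphi|\le1$, so its horizontal extent exceeds $2.1r$. Let $U$ equal $u$ for $|x_2-f(x_1)|\le b$, and extend it by $1$ below and by $-1$ above.

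For $p\le q$ with $[p-h,q+b+h]$ in the projection of the arc, define
$$\theta(x_1)=\zeta\Big(\frac{x_1-p}b\Big)-\zeta\Big(\frac{x_1-q}b\Big),\qquad \zeta(t)=\min(t_+,1).$$
With $D_2^0$ the central difference quotient, put
$$\mathcal A(p,q)=-\varepsilon\,(D_1\theta\,D_1U,D_2^0U)+(w_0,\theta D_2^0U).$$
This expression is linear in $\theta$, so $\mathcal A$ is exactly additive over adjacent intervals.

**Lemma 5.** *Let $\kappa\le\ell\to0$ and $q-p\le\ell$. There are $v^\pm\in\mathcal K$, equal to $u$ outside a disc of radius $C\ell$ about $(p,f(p))$, such that*
$$E(v^\pm)-E(u)-(w_0,v^\pm-u)\le\pm h\mathcal A(p,q)+Ch\kappa,$$
$$(v^\pm-u,1)=\pm2h(q-p)+O(\eta^2hb),\qquad \|v^\pm-u\|_*^2\lesssim h^2\ell^2\log(1/\ell).$$

*Proof.* We shift each column by the Lax–Wendroff formula
$$S_\theta U=U-\frac\theta2(U_+-U_-)+\frac{\theta^2}2(U_+-2U+U_-),\qquad U_\pm=U(\cdot\pm he_2).$$
Near the arc, $v^\pm$ is $S_{\pm\theta}U$ truncated to $[-1,1]$. By Lemma 3, no other part of the interface is affected. We treat the plus sign.

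For $\theta\in\{0,1\}$ the shift is exact. Errors in $E$ therefore arise only at the two ramps, where Lemma 4 applies.

*Energy within columns.* The symbol of $S_\theta$ satisfies
$$s_\theta(k)=1-i\theta\sin k-\theta^2(1-\cos k),\qquad |s_\theta|^2=1-\theta^2(1-\theta^2)(1-\cos k)^2.$$
Hence the vertical gradient energy does not increase. The potential energy increases by at most
$$C\varepsilon^{-1}h^4\|D^2U\|^2\lesssim\eta^4b.$$
To apply Parseval's identity here, join a column to a distant copy of its negative to form a periodic sequence.

*Energy between columns.* Let $\theta'$ be the value of $\theta$ in the next column, so that $|\theta'-\theta|\le\kappa$. Then
$$D_1(S_\theta U)=S_{\theta'}D_1U+h^{-1}(S_{\theta'}-S_\theta)U,$$
$$\overline{s_{\theta'}}\,(s_{\theta'}-s_\theta)=(\theta'-\theta)\big(-i\sin k+O(\kappa k^2+|k|^3)\big).$$
Expand the square and use $|s_{\theta'}|\le1$. The horizontal energy increases by at most $-h\varepsilon(D_1\theta\,D_1U,D_2^0U)$ plus
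$$C\frac\varepsilon b\big(\kappa h\|DU\|^2+h^3\|D^2U\|^2\big)+C\frac{\varepsilon h^2}{b^2}\|DU\|^2\lesssim h\kappa .$$
The norms are taken over the ramps.

*Truncation.* Let $a=1-U\ge0$. Then
$$S_\theta a\ge\tfrac12\theta(1-\theta)(4a-a_+).$$
Since $h^2|\Delta_ha|\le2\eta^2$, each neighbour of a node has value at least $a/4-\eta^2/2$, and the four values sum to at most $4a+2\eta^2$. Thus $a_+\le\frac{13}4a+\frac72\eta^2$.

An overshoot therefore forces $0<a_+\le19\eta^2$, and its size is $O(\eta^2)$. The same holds at the other obstacle. By Lemma 4, truncation changes the function by $O(\eta^2hb)$ in $L^1$. It does not increase the gradient energy. It changes the potential energy and the term with $w_0$ by $O(\eta^3b)=O(h\kappa)$.

*Remaining terms.* The part of $(w_0,S_\theta U-U)$ that is quadratic in $\theta$ is at most $h^2\|Dw\|\|DU\|\lesssim h^2\varepsilon^{-1/2}\le h\kappa$ in modulus.

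Since $b\in h\mathbb N$, the grid integral of $\theta$ is exactly $q-p$. This gives the mass formula.

Finally, $S_\theta U-U$ is $h$ times a vertical difference quotient of a bounded function. Summation by parts with a cutoff on a square $Q$ of side $C\ell$ gives
$$|(S_\theta U-U,g)|\lesssim h\int_Q\big(|Dg|+|g|/\ell\big).$$
Now (4) and (5) give the bound on $\|v^+-u\|_*$, including the truncation. ∎

**Proposition 6.** *Assume (6). Along a subsequence, the curves of $\Sigma_h$ converge in $C^1$ to a finite system $\Sigma$ of closed oriented $W^{2,2}$ curves, counted with multiplicity. We have*
$$\nabla\chi_*=2\nu\,\mathcal H^1|_\Sigma,\qquad E(u)\to\sigma|\Sigma|.$$
*Moreover, there is $\hat w\in H^1(\Omega)$ with $\nabla w\rightharpoonup\nabla\hat w$ and $\sigma H=2\hat w$ on every curve.*

*Proof.* Since $\tau/\tau_*\to\infty$, we can choose $\ell\to0$ with
$$\kappa/\ell\to0,\qquad h\ell\log(1/\ell)/\tau\to0 .$$
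Take two intervals of equal length at most $\ell$, on any two arcs. Suppose first that the discs in Lemma 5 are separated. Raise one terrace and lower the other. The mass defect is $O(\eta^2hb)$, so (7), used for both choices of sign, gives
$$|\mathcal A(p,q)-\mathcal A(p',q')|\lesssim\kappa+h\ell^2\log(1/\ell)/\tau=o(\ell).$$
If the discs are not separated, compare both intervals with a distant third one. It exists because $\chi_*$ is not constant.

Any interval of length $t\le r$ splits into at most $1/\ell$ equal parts of length at most $\ell$. By additivity,
$$\mathcal A(p,p+t)=a(t)+o(1), \tag{10}$$
uniformly, where $a(t)$ does not depend on the arc or on $p$.

We next evaluate $\mathcal A$. By Lemma 3, its first term is $\sigma\sin\varphi(p)-\sigma\sin\varphi(q)+o(1)$. Here Lemma 4 shows that using $D_2^0$ in place of the derivative causes an error $O(\eta)$. In the second term, replacing $w_0$ by its trace on the arc costs $Cb\|Dw\|\|DU\|\lesssim b\varepsilon^{-1/2}=o(1)$. These traces are bounded in $L^2$. Hence
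$$\mathcal A(p,q)=g(p)-g(q)+o(1),\qquad g(p)=\sigma\sin\varphi(p)+2\int^pw_0(x,f(x))\,dx .$$
The identity
$$\int_p^{p+r}\big(g(x)-g(x+t)\big)dx=\int_p^{p+t}\big(g(x)-g(x+r)\big)dx$$
and (10) give $a(t)=2\lambda t+o(1)$, where $2\lambda=a(r)/r$. Thus, on every arc and for $0\le q-p\le r$,
$$\sigma\big(\sin\varphi(p)-\sin\varphi(q)\big)=2\int_p^q\big(w_0(x,f(x))+\lambda\big)dx+o(1). \tag{11}$$

Suppose that $r\to0$. The integral of $w_0$ in (11) is then $o(1)$, and the piece that defines $r$ shows $|\lambda|r\ge c$. Consequently the tangent turns by at least $c'$, always in the same sense, on every piece of length $r$. An embedded closed curve on the torus has total turning $0$ or $\pm2\pi$. Every curve therefore has length $O(r)$, and the total enclosed area is $O(r|\Sigma_h|)\to0$. This makes $\chi_*$ constant, a contradiction.

Hence $r\ge c$. The number of curves and $\lambda$ are then bounded, and (11) makes the tangents asymptotically equicontinuous. We extract a $C^1$ limit of the curves and a weak $H^1$ limit $\hat w$ of $w_0+\lambda$. The traces converge by Rellich's theorem and the Cauchy–Schwarz inequality along columns. Passing to the limit in (9) and (11) proves the proposition. ∎

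## 6. Convergence above the critical time step

Fix a smooth Mullins–Sekerka flow, and let $d$ be the signed distance to $\Gamma(t)$, positive in the plus phase. Put $\xi=\zeta(d)\nabla d$, where the cutoff $\zeta$ equals $1-d^2$ near zero and lies in $[0,1)$ elsewhere.

Given a phase function $\chi_*$ with the mass of $\chi$, and a number $\mathsf E$ at least $\sigma$ times its perimeter, define
$$e=\chi_*-\chi,\qquad A=\|e\|_{H^{-1}},\qquad \mathcal E=\mathsf E+\frac\sigma2\int\chi_*\operatorname{div}\xi\ge0,\qquad R=\mathcal E+\|e\|_1^2 .$$
Since $|e|=-\chi e$, mollifying $\chi$ at scale $\rho$ gives $\|e\|_1\lesssim\rho+\rho^{-1/2}A$. Thus $\|e\|_1\lesssim A^{2/3}$.

**Lemma 7.** *Let $\chi_*,\Sigma,\hat w$ be as in Proposition 6, and put $\mathsf E=\sigma|\Sigma|$ and $z=\hat w-\bar w$. There is $\delta_0>0$ such that $A+\mathcal E\le\delta\le\delta_0$ implies*
$$\|\nabla\hat w\|^2\ge\|\nabla\bar w\|^2-CR^{1/2}, \tag{12}$$
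$$cR\le(z,e)+C\delta\|\nabla z\|^2+C\delta^2. \tag{13}$$
*The constants depend only on the smooth flow.*

*Proof.* We have $\mathcal E=\sigma\int_\Sigma(1-\nu\cdot\xi)\ge\frac\sigma2\int_\Sigma|\nu-\xi|^2$. For a smooth field $X$, the two Gibbs–Thomson laws give
$$\int\chi_*\operatorname{div}(zX)=\sigma\int_\Sigma\operatorname{div}_\Sigma X-\sigma\int_\Gamma\operatorname{div}_\Gamma X-\int e\operatorname{div}(\bar wX).$$
Write $\operatorname{div}_\Sigma X=Y\cdot\nu+O(|\nu-\xi|)$ with $Y=(\operatorname{div}X-\xi\cdot\nabla X\,\xi)\xi$, and apply the divergence theorem. The right-hand side is then $O(R^{1/2})$.

The choice $X=\xi$ controls the mean of $z$, so $\|z\|_{H^1}\lesssim\|\nabla z\|+R^{1/2}$. The choice $X=B$ and (1) give
$$|(\nabla\bar w,\nabla z)|\lesssim R^{1/2}+\|e\|\,\|z\|_{H^1}.$$
As $\|e\|^2\le2R^{1/2}$, expanding $\|\nabla\bar w+\nabla z\|^2$ proves (12).

If $\|\nabla z\|\ge1$, then (13) follows from $R\lesssim\delta$ and $|(z,e)|\le\delta\|\nabla z\|^2$. Otherwise $\hat w$ is bounded in $H^1$. The trace inequality on Lipschitz graphs and $\sigma H=2\hat w$ then bound the curves of $\Sigma$ uniformly in $C^{1,1/2}$.

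For small $\delta_0$, the function $1-\nu\cdot\xi$ is therefore uniformly small on $\Sigma$. Thus $\Sigma$ consists of equally oriented sheets close to $\Gamma$. There is at most one sheet over each component, because $|\chi_*|=1$. There is at least one, because $\|e\|_1$ is small. So $\Sigma$ is the normal graph of a function $f$ that is small in $C^1(\Gamma)$.

Let $J(\rho)=1-H_\Gamma\rho$ and $\hat f=\int_0^fJ\,d\rho$. On $\Sigma$ we have $2z=\sigma(H_\Sigma-H_\Gamma)+O(|f|)$. Integration along normals gives
$$(z,e)=-\sigma\int_\Gamma(H_\Sigma-H_\Gamma)\hat f+O\big(\|f\|^2+\|\nabla z\|\,\|f\|_3^{3/2}\big).$$
With $J=J(f)$, the first variation of length is
$$-\int_\Gamma H_\Sigma J\phi=\int_\Gamma\frac{f'\phi'-H_\Gamma J\phi}{\sqrt{J^2+f'^2}} .$$
Taking $\phi=\hat f/J$, we obtain
$$-\int_\Gamma(H_\Sigma-H_\Gamma)\hat f\ge\tfrac12\|f'\|^2-C\|f\|^2.$$
Testing $e$ with a cut-off normal extension of $\hat f$ gives $\|f\|^2\lesssim\delta\|f\|_{H^1}$. Hence $\|f\|_3^3\lesssim\delta\|f\|_{H^1}^2$. Since $R\lesssim\|f\|_{H^1}^2$, Young's inequality proves (13). ∎

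We write $u(t)=u^n$ and $w(t)=w^n$ for $(n-1)\tau<t\le n\tau$, and $u(0)=u^0$.

**Theorem 8.** *Let $\Gamma(t)$, $0\le t\le T$, be a smooth Mullins–Sekerka flow. Consider parameters satisfying (A) with*
$$h/\varepsilon\to0,\qquad \tau\to0,\qquad \tau/\tau_*\to\infty .$$
*Let $u^0\in\mathcal K$ be well prepared, in the sense that $u^0\to\chi(0)$ in $L^1$ and $E(u^0)\to\sigma|\Gamma(0)|$. Then, for every choice of minimizers in (P),*
$$\sup_{t\le T}\Big(\|u(t)-\chi(t)\|_1+\big|E(u(t))-\sigma|\Gamma(t)|\big|\Big)+\int_0^T\|\nabla(w-\bar w)\|^2dt\to0 .$$

*Proof. Step 1: compactness.* Let $(\tilde u(t),\tilde w(t))$ be a pair obtained from $u^{n-1}$ with the step $t-(n-1)\tau$. De Giorgi's interpolation formula [2, Lemma 3.1.2 and Theorem 3.1.4] gives $E(u^n)\le E(\tilde u(t))\le E(u^{n-1})$ and
$$E(u(t))+\frac12\int_0^t\big(\|Dw\|^2+\|D\tilde w\|^2\big)\le E(u^0). \tag{14}$$
In particular, $\|u^n-u^m\|_{-h}\lesssim(|n-m|\tau)^{1/2}$. By the theorems of Arzelà–Ascoli and Helly, a subsequence has the following properties:

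- $u$ and $\tilde u$ converge in $L^1$, uniformly in time, to some $\chi_*\in C([0,T];L^1)$;
- $E(u(t))\to\mathsf E(t)$ for all $t$, and $E(\tilde u(t))\to\mathsf E(t)$ for almost all $t$, with $\mathsf E$ nonincreasing;
- $\nabla(w-\bar w)\rightharpoonup\nabla z_*$ in $L^2$, and $\partial_te=\Delta z_*$.

The times with $t-(n-1)\tau<\sqrt{\tau\tau_*}$ have measure tending to zero. After a further extraction, almost every $t$ is eventually outside this set. For almost every $t$, Proposition 6 then applies to both pairs, along any subsequence on which the gradient of the potential is bounded. Here $\chi_*(t)$ is not constant, by conservation of mass.

Define $A,\mathcal E,R$ from $\chi_*(t)$ and $\mathsf E(t)$. They do not depend on these further subsequences. Put
$$\mathcal D(t)=\limsup\int_0^t\|\nabla(w-\bar w)\|^2.$$

*Step 2: two inequalities.* Let $[0,t_0]$ be the largest interval on which $A=\mathcal E=0$. It is closed because $\mathsf E$ is nonincreasing and $\mathcal E\ge0$. Suppose $t_0<T$. For $t_1>t_0$, put $\delta=\sup_{[0,t_1]}(A+\mathcal E)>0$. Then $\delta\to0$ as $t_1\downarrow t_0$. In the rest of the proof, $o(\cdot)$ refers to this limit.

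Apply (12) and Fatou's lemma to the term with $\tilde w$ in (14). By (1), for $t\le t_1$,
$$\mathsf E(t)-\sigma|\Gamma(t)|+\tfrac12\mathcal D(t)+\int_0^t(\nabla\bar w,\nabla z_*)\le C\int_{t_0}^tR^{1/2}.$$
The last integral on the left equals $-(\bar w,e)(t)+\int_0^t(\partial_t\bar w,e)$. Hence, with $\beta=\bar w+\frac\sigma2\operatorname{div}\xi$,
$$\mathcal E(t)+\tfrac12\mathcal D(t)\le(\beta,e)(t)+C\int_{t_0}^tR^{1/2}. \tag{15}$$
Similarly, (13) gives for almost every $t$
$$cR\le\liminf\big[(w-\bar w,e)+C\delta\|\nabla(w-\bar w)\|^2\big]+C\delta^2.$$
The bracket is bounded below. By Fatou's lemma and $\frac{d}{dt}A^2=-2(z_*,e)$,
$$\tfrac12A(t)^2+c\int_{t_0}^tR\le C\delta\,\mathcal D(t)+C(t_1-t_0)\delta^2. \tag{16}$$

*Step 3: conclusion.* We claim that $(\beta,e)=o(\delta)$. The function $\beta$ is Lipschitz and vanishes on $\Gamma$. Its part cut off to the $2\rho$-neighbourhood of $\Gamma$ has $H^1$ norm $O(\rho^{1/2})$, and so contributes $O(\rho^{1/2}\delta)$.

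Let $\zeta$ be a cutoff that vanishes near $\Gamma$ and equals one for $|d|\ge\rho$. Away from $\Gamma$, the perimeter of $\chi_*$ is controlled by $\mathcal E$, and the integral of $|e|=-\chi e$ is controlled by $A$. Therefore
$$\int_{|d|>\rho}|e|\le\|\zeta e\|^2\lesssim\|\zeta e\|_{BV}^2\le C_\rho\delta^2 .$$
As $\rho$ is arbitrary, the claim follows.

Let $Y=\int_{t_0}^{t_1}R$. From (15) and (16),
$$Y\le C\delta\sqrt{(t_1-t_0)Y}+o(\delta^2).$$
Thus $Y=o(\delta^2)$. Now (15) gives $\mathcal E+\mathcal D=o(\delta)$, and (16) gives $A=o(\delta)$, uniformly on $[0,t_1]$. This contradicts the definition of $\delta$.

Hence $t_0=T$, and (15) yields $\mathcal D(T)=0$. The energies converge uniformly because they are monotone and their limit is continuous. Every subsequence has a further subsequence with this limit, so the whole sequence converges. ∎

**Remark 1.** Equivalently, for every tolerance there is $\delta'>0$ such that the error is below the tolerance whenever (A) holds and $\eta$, $\tau$, $\tau_*/\tau$ and the initial errors are at most $\delta'$. Since $\tau_*/h=\kappa\log(e/\kappa)$, one may take $\tau=h$ and keep a sufficiently small $\eta$ fixed as $\varepsilon\to0$.

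## 7. Pinning below the critical time step

Define $\alpha\in(0,\pi/3]$, $n\in\mathbb N$ and $\omega\in[0,1)$ by
$$\eta=2\sin(\alpha/2),\qquad \pi/\alpha=n+\omega .$$
For a fixed $\omega_0>0$, the non-resonance condition is
$$\omega_0\le\omega\le1-\omega_0. \tag{N}$$
A *profile* is a sequence $U_i\in[-1,1]$ that equals $-1$ far to the left and $1$ far to the right. Its energy is
$$E_1(U)=\sum_i\frac1{2\eta}(U_{i+1}-U_i)^2+\frac\eta2(1-U_i^2).$$

**Lemma 9.** *Assume (N). There is a profile $U^0$ of least energy $\sigma_h\le C$, and $\sigma_h\to\sigma$ as $\eta\to0$. The function*
$$V(y)=\min\Big\{E_1(U):\ h\sum_i(U_i-U_i^0)=2y\Big\}-\sigma_h$$
*is continuous, and the minimum is attained by a monotone profile of width $O(\varepsilon)$. For some $c=c(\omega_0)>0$,*
$$V(y)\ge c\kappa^2\operatorname{dist}(y/h,\mathbb Z)^2. \tag{17}$$

*Proof.* Minimize first in a large finite window. Sorting the values preserves the mass and does not increase the energy, so there is a monotone minimizer. Let $p_1,\dots,p_k$ be its increments between the two contact nodes.

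Taking differences of the optimality conditions gives $p_{j+1}+p_{j-1}=2\cos\alpha\,p_j$ for $1<j<k$. Hence these increments are positive and lie on one arch of a sinusoid. In particular $k\le\pi/\alpha+1$, so a large window is not reached.

The signs of the contact multipliers exclude $k=1$. They also show that the continued sinusoid is nonpositive at $j=0$ and $j=k+1$. Thus $p_j$ is proportional to $\cos(\alpha(j-x))$ for $|j-x|<\pi/(2\alpha)$, and is zero otherwise, for some $x\in\mathbb R$.

This family is continuous in $x$, and $k$ alternates between $n$ and $n+1$. Let $\rho$ be the offset of $x$ from the centre of the support, and put $t=\tan(\alpha\rho)$. With node indices $i\in\{-k/2,\dots,k/2\}$,
$$U_i=\frac{\sin(\alpha i)+t\big(\cos(\alpha k/2)-\cos(\alpha i)\big)}{\sin(\alpha k/2)} .$$
Here $|\rho|\le(1-\omega)/2$ if $k=n$, and $|\rho|\le\omega/2$ if $k=n+1$. On each branch, $y/h$ differs from its central value by $-K_kt$, where
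$$K_k=\frac{\sum_i\big(\cos(\alpha i)-\cos(\alpha k/2)\big)}{2\sin(\alpha k/2)}\asymp\frac1\alpha .$$
So $y$ is strictly monotone in $x$, and each $y$ corresponds to exactly one member of the family.

At free nodes, $\partial E_1/\partial U_i=-\eta t\cot(\alpha k/2)$. Integrating in $t$, and evaluating at $t=0$ by summation by parts, we get
$$E_1=\cos\frac\alpha2\cot\frac{\alpha k}2+k\sin\frac\alpha2+\eta K_kt^2\cot\frac{\alpha k}2 .$$
For $k=n$ we have $\cot(\alpha k/2)=\tan(\alpha\omega/2)$. This branch is a convex parabola in $y/h$, with coefficient $\asymp\eta^3\omega$ and half width $\asymp1-\omega$. For $k=n+1$ the parabola is concave and joins two endpoints of equal height.

Take $U^0$ with $k=n$ and $t=0$. All assertions follow. ∎

**Theorem 10.** *There are an absolute constant $m_*>0$ and constants $c_*,\varepsilon_0>0$, depending on $s$ and $\omega_0$, with the following property. If (A) and (N) hold and $\varepsilon\le\varepsilon_0$, then there is $u^0\in\mathcal K$ such that:*

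*(i) $u^0$ consists of a horizontal strip of the plus phase with two flat interfaces, and a separate inclusion whose mass above the background $-1$ lies in $[m_*/2,2m_*]$;*

*(ii) for every $\tau\le c_*\tau_*$, the unique minimizer of (P) with previous state $u^0$ is $u^0$.*

*If $\eta\to0$, then a subsequence of these steady states converges in $L^1$ and in energy to the disjoint union of a strip and a disc. This is not a Mullins–Sekerka equilibrium, so the conclusion of Theorem 8 fails.*

*Proof. Step 1: construction.* Put $m(d)=(d+1,1)$ and $K=m_*^{-2}$. Let $d$ minimize
$$E(d)+K(m(d)-m_*)^2$$
among all $d\in\mathcal K$ equal to $-1$ for $|x_2|>1/16$. Comparison with a disc bounds the minimum by $C\sqrt{m_*}$, with $C$ absolute. For small $m_*$ this gives the mass bound in (i). With the bounded number $\lambda=-2K(m(d)-m_*)$, every $d'$ in this class satisfies
$$E(d')-E(d)\ge\lambda m'-Km'^2,\qquad m'=m(d')-m(d). \tag{18}$$

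Let $y_0$ minimize $V(y)-2\lambda y$ on $|y|\le h/2$, and define
$$P(y)=V(y)-V(y_0)-2\lambda(y-y_0).$$
By (17), $|y_0|+V(y_0)\lesssim b^2$. Also, for each fixed $M$,
$$P(y)\ge0,\qquad M|y-y_0|\le P(y)+C_Mb^2\qquad\text{for }|y|\le h/2. \tag{19}$$

Define $u^0$ by placing $d$ in the central band and the minimizing profile for $y_0$ at $x_2=\pm3/8+O(h)$. Orient the profiles so that the plus phase contains $x_2=1/2$.

Suppose that $v\in\mathcal K$ has the same mass and satisfies
$$E(v)+\frac{N^2}{2\tau}\le E(u^0),\qquad N=\|v-u^0\|_{-h}.$$
We must show $N=0$.

*Step 2: cutting the competitor.* Let $v'$ minimize $E+\frac1{4\varepsilon}\|\cdot-v\|_1$ over $\mathcal K$, and put $\delta=E(v)-E(v')\ge0$. Lemma 1 applies to $v'$. Moreover $\|v'-v\|_1\le4\varepsilon\delta$, so
$$|(G,v'-u^0)|\le N\|DG\|+4\varepsilon\delta\|G\|_\infty \tag{20}$$
for every grid function $G$. Since $N\to0$, compactness gives $\|v'-u^0\|_1=o(1)$.

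Consider the two zones $|x_2\mp3/8|\le1/32$. In each, all but a fraction $o(1)$ of the columns pass from within $o(1)$ of one phase to within $o(1)$ of the other. Such a column can be completed to a profile at cost $o(1)$. The zones thus carry energy at least $2\sigma_h-o(1)$, leaving at most $C\sqrt{m_*}+o(1)$ outside.

By Lemma 1(ii), the rows outside the zones that meet $I(v')$ have total height at most $C\sqrt{m_*}$. We now fix $m_*$ small. Then each of the six bands
$$\tfrac1{16}<|x_2|<\tfrac18,\qquad \tfrac1{32}<\big||x_2|-\tfrac38\big|<\tfrac1{16}$$
contains a row that misses $I(v')$ and on which $v'=u^0$.

Cut along these rows and extend each piece by constants. The energy splits exactly, and Lemma 1 applies to each piece. We obtain a central piece $d'$, two interface pieces $v^\pm$, and three remaining pieces of total energy $E_r$.

Delete from $d'$ the rows that equal $-1$ and miss $I(d')$. This preserves energy and mass, and the result fits into the central band. Hence (18) applies to $d'$.

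Each column of $v^\pm$ is a profile. Denote its mass parameter by $y^\pm(x_1)$, and set
$$X=E_r+\sum_\pm\big(E(v^\pm)-\sigma_h\big).$$
Each summand is nonnegative, and (18) gives
$$\delta+X+\frac{N^2}{2\tau}\le-\lambda m'+Km'^2+2V(y_0). \tag{21}$$

As $m'=o(1)$, we have $X=o(1)$. The remaining pieces differ from $u^0$ only in rows and columns of total width $O(E_r)$, hence by $O(E_r^2)$ in $L^1$. Apply (20) to fixed cutoffs around the two interface pieces, and to $G=1$. This gives
$$\Big|\int(y^\pm-y_0)\Big|\lesssim N+\varepsilon\delta+E_r^2,\qquad m'=-2\sum_\pm\int(y^\pm-y_0)+O(\varepsilon\delta+E_r^2). \tag{22}$$
Substitution in (21) yields
$$\delta+X+N\lesssim\tau+b^2\le(c_*+o(1))h .$$
Every nonconstant piece has energy at least $c\varepsilon$. For small $c_*$ we therefore have $E_r=0$.

*Step 3: reduction to one dimension.* The rows meeting $I(v^\pm)$ are consecutive. Otherwise a further cut would split off energy at least $c\varepsilon>X$.

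By Lemma 1, a fixed fraction of these rows contain a node with $|v^\pm|\le15/16$. Each such row either has $|v^\pm|\le31/32$ throughout or has variation at least $1/32$. Rows of the first kind have total height $O(\varepsilon)$. Those of the second kind have total height at most
$$C\|D_1v^\pm\|_1\le C|I(v^\pm)|^{1/2}\|D_1v^\pm\|\lesssim X^{1/2}=o(\kappa).$$
Together with (22), this shows that $v^\pm-u^0$ is supported within distance $o(\kappa)$ of the line $x_2=\pm3/8$.

The energy of $v^\pm$ within distance $C\varepsilon$ of any column is $O(\varepsilon+X)$. By Lemma 1(ii), $I(v^\pm)$ meets each column in a set of length $O(\varepsilon)$. The Cauchy–Schwarz inequality then gives
$$E(v^\pm)-\sigma_h\ge\int\big(c|D_1y^\pm|^2+V(y^\pm)\big)dx_1 .$$
Thus (21) and (22) imply
$$\delta+\frac{N^2}{2\tau}+\sum_\pm\int\big(c|D_1y^\pm|^2+P(y^\pm)\big)\le CN^2+C\varepsilon\delta. \tag{23}$$

*Step 4: the cost of terraces.* Let $y$ be $y^+$ or $y^-$, and put $r=\kappa\log(e/\kappa)/200$, so that $hr\asymp\tau_*$. Partition the horizontal circle into grid intervals of lengths between $r$ and $2r$. We distinguish three sets.

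- $Z_2$ is the union of the intervals on which $y$ oscillates by more than $h/4$.
- $Z_0$ is the union of the other intervals on which $|y|\le h/2$ throughout.
- $Z_1$ is the rest.

Let $n_j$ be the number of intervals in $Z_j$.

Each interval in $Z_2$ contributes at least $ch\kappa$ to $\int(c|D_1y|^2+V(y))$. This is immediate if some increment of $y$ exceeds $h/100$. Otherwise it follows from (17) and $c|D_1y|^2+V\gtrsim\sqrt V|D_1y|$.

On each interval in $Z_1$, the function $y$ has one sign, $|y|\ge h/4$, and $\max|y|\le2\min|y|$. Use (20) with a sum of $n_1$ signed bumps at scale $r$, each independent of $x_2$ near the interface. Their Dirichlet integrals are bounded, so
$$\int_{Z_1}|y|\lesssim\sqrt{n_1}\,N+\varepsilon\delta.$$
Since $n_1hr\lesssim\int_{Z_1}|y|$, we obtain
$$\int_{Z_1}|y|\lesssim N^2/\tau_*+\varepsilon\delta. \tag{24}$$

For $Z_2$ we use logarithmic cutoffs. Let $L=4r\kappa^{s-3/2}$. By (4),
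$$L<1/32,\qquad \log(L/2r)\asymp\log(e/\kappa),\qquad Lb^2=o(h\kappa).$$
Let $\psi$ equal $1$ on $[0,2r]$, vanish beyond $L$, and be affine in the logarithm of its argument in between. Let $G$ be the maximum of the functions $\psi(|x-x_J|_\infty)$, where $x_J$ runs over the midpoints, on the flat line, of the intervals in $Z_2$. If $n_2=0$, put $G=0$. Then
$$\|DG\|^2\lesssim n_2/\log(e/\kappa).$$
Near the interface, $G$ is a function $g(x_1)$. It equals one on $Z_2$, and its support has length $O(n_2L)$. We apply (20) to $G$, then (24) on $Z_1$ and (19) on $Z_0$. This gives
$$2|\lambda|\,\Big|\int_{Z_2}(y-y_0)\Big|\le\int_{Z_0}P(y)+C\Big(N\sqrt{\frac{n_2}{\log(e/\kappa)}}+n_2Lb^2+\frac{N^2}{\tau_*}+\varepsilon\delta\Big).$$

On $Z_1$ we have $P(y)\ge-C|y|$. On $Z_2$ the term $V(y_0)$ contributes $O(n_2Lb^2)$. Adding the three parts and using Young's inequality,
$$\int\big(c|D_1y|^2+P(y)\big)\ge cn_2h\kappa-CN\sqrt{\frac{n_2}{\log(e/\kappa)}}-C\frac{N^2}{\tau_*}-C\varepsilon\delta\ge-C\frac{N^2}{\tau_*}-C\varepsilon\delta .$$
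Now (23) yields $N^2/(2\tau)\le CN^2/\tau_*$, with $C$ independent of small $c_*$. Choosing $c_*$ small gives $N=0$, which proves (ii).

*Step 5: the limit.* Let $\eta\to0$. By Γ-convergence, a subsequence of $d$ converges, with its energy, to a minimizer of
$$\sigma\operatorname{Per}(F)+K(2|F|-m_*)^2$$
in the central band. This set has small positive area, so it is a disc by the isoperimetric inequality. The energy of the two flat interfaces tends to $2\sigma$.

A stationary Mullins–Sekerka solution has constant $\bar w$, and hence the same curvature on all components. A circle together with two lines does not. ∎

**Remark 2.** Under (A), $\varepsilon^3/\tau_*\to0$. For $\eta=\pi/9$ we have $\pi/\alpha\approx8.954$, so (N) holds with $\omega_0=0.04$. Theorem 10(i) and (ii) thus apply to the two rules of [5], in our setting, once $\varepsilon$ is small. The constants are not explicit, and we do not claim that the computations in [5] are pinned. At the resonant values $\eta=2\sin(\pi/2n)$ the barrier in Lemma 9 vanishes, and we prove no lower bound.

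## 8. Other available results

For smooth potentials, Alikakos, Bates and Chen [1] proved convergence of the Cahn–Hilliard equation to smooth Mullins–Sekerka flows. Optimal rates were obtained recently in [23]. Feng and Prohl [14] and Wu and Li [20] treat fully discrete schemes, under upper bounds on $h$ and $\tau$ by powers of $\varepsilon$.

For the double obstacle Allen–Cahn equation, Nochetto and Verdi [19] prove convergence when $\tau$ and $h^2$ are $o(\varepsilon^3)$. Condition (A) lies on the other side of this mesh restriction. Large implicit steps are studied in [21, 12]. We are not aware of an earlier sharp interface limit for a fully discrete Cahn–Hilliard scheme that allows $h/\varepsilon$ to tend to zero arbitrarily slowly.

The closest precedents for a lower threshold are due to Braides, Gelli and Novaga [6] and to Ansini, Braides and Zimmer [3]. They find pinning of minimizing movements, for lattice perimeters and oscillating potentials respectively, when the time step is small compared with the period. Here $\tau_*\ll h$ as $\eta\to0$. The factor $\eta^{3/2}$ comes from the contact with the obstacle, and the logarithm comes from mass transport in the plane. Static mesh effects are analysed by Braides and Yip [7], and Eiken [13] uses discrete sine profiles to reduce them.

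The sharp interface counterpart of (P) is the scheme of Luckhaus and Sturzenhecker [17]; see [22] for its consistency in three dimensions. Hensel and Stinson [16] use De Giorgi's interpolation for the Mullins–Sekerka flow. The relative energy $\mathcal E$ and the reduction to graphs at times of bounded dissipation come from the weak–strong uniqueness theory of Fischer, Hensel, Laux and Simon [15]. Section 6 gives a direct version of that argument suited to our limit, and we do not claim the uniqueness principle as new.

## 9. Conclusions

For uniform periodic meshes in the plane satisfying (A), we have identified the critical time step of the implicit scheme as $\tau_*\asymp h^{5/2}\varepsilon^{-3/2}\log(e\varepsilon/h)$. When $h/\varepsilon\to0$, vanishing steps much larger than $\tau_*$ recover smooth Mullins–Sekerka flows. On non-resonant meshes this order, including its logarithm, cannot be lowered.

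The convergence theorem gives no rate. It also concerns global minimizers in a range of $\tau$ where (P) is not guaranteed to be convex, and we have not addressed their computation. Three dimensions, adaptive meshes and the threshold at resonant mesh ratios remain open.

## References

1. N. Alikakos, P. Bates, X. Chen, Convergence of the Cahn–Hilliard equation to the Hele-Shaw model, Arch. Ration. Mech. Anal. 128 (1994).
2. L. Ambrosio, N. Gigli, G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser, 2008.
3. N. Ansini, A. Braides, J. Zimmer, Minimizing movements for oscillating energies: the critical regime, Proc. Roy. Soc. Edinburgh A 149 (2019).
4. J. Blowey, C. Elliott, The Cahn–Hilliard gradient theory for phase separation with non-smooth free energy, Parts I and II, European J. Appl. Math. 2 (1991) and 3 (1992).
5. J. Bosch, M. Stoll, P. Benner, Fast solution of Cahn–Hilliard variational inequalities using implicit time discretization and finite elements, J. Comput. Phys. 262 (2014).
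6. A. Braides, M. S. Gelli, M. Novaga, Motion and pinning of discrete interfaces, Arch. Ration. Mech. Anal. 195 (2010).
7. A. Braides, N. K. Yip, A quantitative description of mesh dependence for the discretization of singularly perturbed nonconvex problems, SIAM J. Numer. Anal. 50 (2012).
8. A. Brandt, Estimates for difference quotients of solutions of Poisson type difference equations, Math. Comp. 20 (1966).
9. L. Caffarelli, The obstacle problem revisited, J. Fourier Anal. Appl. 4 (1998).
10. J. Cahn, Theory of crystal growth and interface motion in crystalline materials, Acta Metall. 8 (1960).
11. J. Cahn, J. Hilliard, Free energy of a nonuniform system I, J. Chem. Phys. 28 (1958).
12. X. Cheng, D. Li, K. Promislow, B. Wetton, Asymptotic behaviour of time stepping methods for phase field models, arXiv:1905.02299.
13. J. Eiken, Numerical solution of the phase-field equation with minimized discretization error, IOP Conf. Ser. Mater. Sci. Eng. 33 (2012).
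14. X. Feng, A. Prohl, Numerical analysis of the Cahn–Hilliard equation and approximation for the Hele-Shaw problem, Interfaces Free Bound. 7 (2005).
15. J. Fischer, S. Hensel, T. Laux, T. Simon, A weak-strong uniqueness principle for the Mullins–Sekerka equation, arXiv:2404.02682.
16. S. Hensel, K. Stinson, Weak solutions of Mullins–Sekerka flow as a Hilbert space gradient flow, Arch. Ration. Mech. Anal. 248 (2024).
17. S. Luckhaus, T. Sturzenhecker, Implicit time discretization for the mean curvature flow equation, Calc. Var. 3 (1995).
18. L. Modica, The gradient theory of phase transitions and the minimal interface criterion, Arch. Ration. Mech. Anal. 98 (1987).
19. R. Nochetto, C. Verdi, Convergence past singularities for a fully discrete approximation of curvature-driven interfaces, SIAM J. Numer. Anal. 34 (1997).
20. S. Wu, Y. Li, Analysis of the Morley element for the Cahn–Hilliard equation and the Hele-Shaw flow, arXiv:1808.08581.
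21. J. Xu, Y. Li, S. Wu, A. Bousquet, On the stability and accuracy of partially and fully implicit schemes for phase field modeling, arXiv:1604.05402.
22. Consistency and asymptotic regularity for the Mullins–Sekerka flat flow in 3D, arXiv:2612.22780.
23. Sharp phase convergence and the initial chemical layer in the Cahn–Hilliard limit, arXiv:2612.27816.
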